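# Iteration Complexity of Lagrangian-Integrated L-Shaped Methods for Bi-Parameterized Two-Stage Stochastic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lagrangian-integrated $L$-shaped ($L^2$) method of Kang and Bansal handles non-binary first-stage decisions by leaving the Lagrangian multipliers in the master problem. We determine how many iterations this takes. With $n\ge5$ linking variables, $S$ scenarios and bounded multipliers, the worst-case number of iterations needed to close the gap to $\epsilon$ is $\Theta(\epsilon^{-\alpha})$. The exponent $\alpha$ equals $(3n-1)/4$ for one scenario, $n-1/2$ for two scenarios, and $S(n-1)/2$ for three or more. Free multipliers therefore improve on the exponent $n$ of Lipschitz cuts only when $S\le2$. We then show that keeping one cut per scenario gives $\Theta(\epsilon^{-(3n-1)/4})$ iterations for every $n\ge3$, with constants independent of the number of scenarios. The upper bounds allow integer variables in both stages and do not depend on the size of the second stage.

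**Key words:** Stochastic integer programs, Bi-parameterized recourse, Iteration complexity, Cutting-plane methods, Macbeath regions

## 1 Introduction

Two-stage stochastic programs are commonly solved by decomposition: a master problem proposes a first-stage decision, and scenario subproblems answer with cuts. In this paper, we count the rounds of this exchange for the *bi-parameterized two-stage stochastic programs* (BTSPs) of Kang and Bansal (2025). The min-max BTSP is

$$\min_{x\in X}\Big\{f(x)+\sum_{\omega=1}^S p_\omega Q_\omega(x)\Big\},\tag{1}$$

where $p_\omega>0$ is the probability of scenario $\omega$ and

$$Q_\omega(x)=\max\big\{q_\omega^\top y+x^\top G_\omega y:\ W_\omega y=r_\omega-T_\omega x,\ y\in\mathcal Y\big\}.\tag{2}$$

The set $\mathcal Y$ carries sign and integrality restrictions. The vector $x\in\mathbb R^n$ contains only the *linking* variables, those that appear in (2). Other first-stage variables are minimized out and absorbed in $f$, which may therefore be nonconvex.

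The $L^2$ method replaces $x$ by a copy $z$ in the constraints of (2) and prices the equation $z=x$ with a multiplier $\lambda$. Each feasible pair $(y,z)$ then yields a cut that is affine in $(x,\lambda)$. For binary $x$, Kang and Bansal eliminate $\lambda$ by a closed formula and prove finite convergence. For other $x$, their Algorithm 3 makes $\lambda$ a variable of the master problem, and they give no iteration bound. The following example suggests that this freedom can be valuable.

**Example 1.** Let $X=[0,1]$, $Q(x)=\max\{y:0\le y\le x\}$, and $|\lambda|\le2$. The solution $y=z$ contributes the function $z+\lambda(z-x)$ to the master problem. If all cuts share the variable $\lambda$, the two cuts $z=0$ and $z=1$ reproduce $Q$ exactly. If $\lambda$ is minimized out of each cut separately, the cut becomes $z-2|z-x|$, and accuracy $\epsilon$ requires at least $1/(2\epsilon)$ cuts. ∎

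On the other hand, the multipliers add $nS$ dimensions in which the method must search. We ask which effect prevails.

Existing analyses do not settle this. Liu et al. (2020) and Li and Cui (2024) compute critical points of continuous BTSPs. Rahimian and Mehrotra (2026) give a finitely convergent disjunctive method for mixed-integer first stages. Methods based on Lipschitz cuts (Ahmed et al., 2022) have bounds of order $\epsilon^{-n}$ (Zhang and Sun, 2022); see Leclère (2026) for randomized multistage versions. For fully continuous linear models, the grid method of Vavasis (1992) applies to the extensive form and attains exponent $n/2$, but it is not a scenario decomposition.

The $L^2$ method is the cutting-plane method of Kelley (1960) applied to the convex part of a difference-of-convex objective in $n(S+1)$ variables. Pirani (2026) analyzes such schemes through an effective curvature dimension of the convex part. The packing argument of Dudley (1974) gives half the ambient dimension as exponent, here $n(S+1)/2$; see Ararat et al. (2023) for an adaptive outer approximation with this type of rate. Lower bounds for Kelley's method go back to an example of Nemirovski (Hiriart-Urruty and Lemaréchal, 1993, Chapter XV).

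### 1.1 Treatments of the Lagrangian Multipliers

We compare three ways of organizing the master problem.

- **Eliminated multipliers.** Each cut carries its own norm penalty on $x-z$, as at the end of Example 1. This gives Lipschitz cuts, the continuous counterpart of the closed formula for binary $x$.
- **Free multipliers, single cut.** The multipliers are master variables, and the scenario cuts of an iteration are averaged. This is Algorithm 3 of Kang and Bansal. Its sign restrictions and regularizer concern only binary linking variables, so they disappear when $x$ is continuous.
- **Free multipliers, multiple cuts.** The scenario cuts are kept separately, as Birge and Louveaux (1988) proposed for the classical $L$-shaped method.

### 1.2 Contributions and Organization of this Paper

We prove matching upper and lower bounds for both methods with free multipliers. To our knowledge, these are the first such bounds.

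**Table 1.** Exponent of $1/\epsilon$ in the number of iterations, for $n\ge5$.

| | $S=1$ | $S=2$ | $S\ge3$ |
|---|---|---|---|
| Lipschitz cuts (known) | $n$ | $n$ | $n$ |
| Single cut, Dudley-type upper bound | $n$ | $3n/2$ | $n(S+1)/2$ |
| Single cut, exact (Theorem 1) | $(3n-1)/4$ | $n-1/2$ | $S(n-1)/2$ |
| Multiple cuts, exact (Theorem 2) | $(3n-1)/4$ | $(3n-1)/4$ | $(3n-1)/4$ |

The upper bounds use Macbeath regions (Ewald et al., 1970) and pair them with polar bodies, an idea we take from Arya et al. (2012). They also use the monotone operator of a saddle function (Rockafellar, 1970) and the parametrization of Minty (1962). Our contribution is to show that the bi-parameterized structure confines these regions to a thin set, and that the resulting count is attained.

Section 2 treats the single-cut method and Section 3 the multi-cut method. Section 4 describes the worst-case instances, and Section 5 concludes. Tools from convexity are collected in Appendix A, and the remaining proofs are in Appendix B.

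The following assumption is in force throughout. The set $\Lambda$ bounds the multipliers; without it, the master problem can be unbounded.

**Assumption 1.** The set $X\subseteq R\mathbb B$ is nonempty and compact, and $f:X\to\mathbb R$ is lower semicontinuous. Problem (2) is feasible for all $x\in X$. The sets $Z_\omega=\{(y,z)\in\mathcal Y\times X: T_\omega z+W_\omega y=r_\omega\}$ are compact, and $\|G_\omega y\|\le\sigma$ on $Z_\omega$. The set $\Lambda\subseteq\sigma\mathbb B$ is nonempty, compact and convex.

**Notation:** Data are real. The norm is Euclidean, $\mathbb B$ is its unit ball, and $|A|$ is volume or cardinality. For an origin-symmetric convex body $M$, we write $\|\cdot\|_M$ for its norm and $M^\circ$ for its polar. The symbol $\lesssim$ hides factors depending only on $n$ and $S$.

## 2 The Single-Cut Method for the Min-Max BTSP

### 2.1 A Reformulation with Bounded Multipliers

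Define

$$L_\omega(x,\lambda)=\max_{(y,z)\in Z_\omega}\big\{q_\omega^\top y+x^\top G_\omega y+\lambda^\top z\big\},\qquad D_\omega(x)=\min_{\lambda\in\Lambda}\big\{L_\omega(x,\lambda)-\lambda^\top x\big\}.\tag{3}$$

We always have $D_\omega\ge Q_\omega$. Equality holds when $y$ is continuous and $\Lambda$ contains an optimal multiplier. Writing $v=(x,\lambda_1,\dots,\lambda_S)$, the method minimizes

$$\Phi(v)=f(x)+\sum_\omega p_\omega\big(L_\omega(x,\lambda_\omega)-\lambda_\omega^\top x\big)$$

over $X\times\Lambda^S$. We denote the minimum by $\Phi^*$.

An optimal solution $(y,z)$ of the subproblem in (3) at $(x^k,\lambda^k_\omega)$ gives the cut

$$C^k_\omega(x,\lambda)=q_\omega^\top y+x^\top G_\omega y+\lambda^\top z .$$

The master problem of iteration $l$ is

$$LB_l=\min_{v\in X\times\Lambda^S}\Big\{f(x)-\sum_\omega p_\omega\lambda_\omega^\top x+\max_{k\le l}\sum_\omega p_\omega C^k_\omega(x,\lambda_\omega)\Big\}.\tag{4}$$

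> **Algorithm 1** (the $L^2$ method with free multipliers and an absolute tolerance)
>
> 1. Choose $v^1\in X\times\Lambda^S$. Set $l\gets1$ and $UB\gets\infty$.
> 2. Solve the subproblems at $v^l$, store their cuts, and set $UB\gets\min\{UB,\Phi(v^l)\}$.
> 3. Solve (4) to obtain $LB_l$ and a minimizer $v^{l+1}$.
> 4. If $UB-LB_l\le\epsilon$, return the best point found. Otherwise set $l\gets l+1$ and go to Step 2.

### 2.2 The Number of Iterations

Two nonnegative quantities govern the analysis. They are the *violation* of cut $j$ at point $k$ and the *excess* of the multiplier at point $k$:

$$B^{jk}_\omega=(L_\omega-C^j_\omega)(x^k,\lambda^k_\omega),\qquad \phi^k_\omega=L_\omega(x^k,\lambda^k_\omega)-(\lambda^k_\omega)^\top x^k-D_\omega(x^k).$$

**Lemma 1.** *If Algorithm 1 does not stop at iteration $k\ge2$, then, with $t=\epsilon/2$,*

$$\sum_\omega p_\omega B^{jk}_\omega\ \ge\ t+\frac12\sum_\omega p_\omega\phi^k_\omega\qquad\text{for all } j<k.\tag{5}$$

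Thus a poor multiplier is tried only where the model is correspondingly poor. We bound the length of every sequence with this property. Let

$$\alpha(n,S)=\max\Big\{\frac n2+\frac{S(n-1)}4,\ \frac{S(n-1)}2\Big\},$$

and consider the condition

$$\big(S\le2\ \text{ and }\ n>2S\big)\qquad\text{or}\qquad S(n-1)\ge2n+2.\tag{6}$$

It holds for all $S$ when $n\ge5$, and for all $n\ge2$ when $S\ge6$.

**Proposition 1.** *Let $R=\sigma=1$ and $0<t\le8$, and suppose that (6) holds. Any sequence of points of $X\times\Lambda^S$ whose cuts satisfy (5) for every $k$ has length $\lesssim t^{-\alpha(n,S)}$.*

Let $N(\epsilon)$ be the largest number of iterations of Algorithm 1 for given $n,S,R,\sigma$. The maximum is over all instances, starting points, and choices among optimal solutions of the master problems and subproblems.

**Theorem 1.** *Under (6), for $0<\epsilon\le\sigma R$,*

$$(\sigma R/\epsilon)^{\alpha(n,S)}\ \lesssim\ N(\epsilon)\ \lesssim\ (\sigma R/\epsilon)^{\alpha(n,S)}.$$

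*The lower bound holds for all $n\ge2$ and $S\ge1$.*

**Remark 1.** The two terms of $\alpha$ describe two behaviors. In the first, the method visits about $\epsilon^{-n/2}$ sites in $X$. At each site, every multiplier explores a sphere of radius about $\sqrt\epsilon$, which supports about $\epsilon^{-(n-1)/4}$ distinct cuts. In the second, the method stays at one site, and every multiplier explores a sphere of radius one. In both cases, averaging the cuts multiplies the counts of the scenarios. ∎

## 3 A Multi-Cut Method for BTSPs

The multi-cut method is Algorithm 1 with the last term of (4) replaced by

$$\sum_\omega p_\omega\max_{k\le l}C^k_\omega(x,\lambda_\omega).$$

Its subproblems are unchanged. Let $N_{\rm multi}(\epsilon)$ be its worst-case number of iterations.

**Theorem 2.** *For each $n\ge3$ there are constants $c_n,C_n>0$ such that, for every $S$ and $0<\epsilon\le\sigma R$,*

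$$c_n(\sigma R/\epsilon)^{(3n-1)/4}\ \le\ N_{\rm multi}(\epsilon)\ \le\ C_n(\sigma R/\epsilon)^{(3n-1)/4}.$$

**Remark 2.** Kang and Bansal treat the min-min BTSP by dualizing its recourse problem. For continuous recourse, this gives a fixed problem of the form (2). Theorems 1 and 2 therefore cover the min-min problems whose dual recourse satisfies Assumption 1. The lower bounds transfer because our instances are linear programs and can be dualized. We do not analyze the sequential convexification used for integer min-min recourse. ∎

## 4 Worst-Case Instances

In this section, $X=[-2,2]^n$, $\Lambda=[-1,1]^n$, and the scenarios are identical and equally likely. We specify an instance by finitely many functions

$$\tau(x,\lambda)=c+a^\top x+\lambda^\top(z-x),\qquad a,z\in[-2,2]^n,\tag{7}$$

which we call *pieces*.

**Lemma 2.** *For any nonempty finite family of pieces, there is a linear recourse problem satisfying Assumption 1 with $R=\sigma=2\sqrt n$, such that $D_\omega=Q_\omega$ and*

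$$L_\omega(x,\lambda)-\lambda^\top x=\max_\tau\tau(x,\lambda)\qquad\text{on }X\times\Lambda .$$

*For every maximizing piece, $\tau+\lambda^\top x$ is the cut of an optimal subproblem solution.*

### 4.1 An Instance with One Site

The first instance is a product of examples of Nemirovski's type. Let $\mathcal U$ be a maximal set of tuples $(u_1,\dots,u_S)$ of unit vectors such that distinct tuples satisfy $\sum_\omega\|u_\omega-u'_\omega\|^2\ge6S\epsilon$. Take $f(x)=3\|x\|_1$ and the pieces

$$\tau_0=-\lambda^\top x,\qquad \tau_*=2\epsilon-x_1-\lambda^\top x,\qquad \tau_u=3\epsilon-1+\lambda^\top(u-x),$$

where $u$ ranges over the vectors occurring in $\mathcal U$.

**Proposition 2.** *Let $n\ge2$ and $\epsilon\le1/3$. Some run of Algorithm 1 on this instance has $LB_l\le\Phi^*-2\epsilon$ for at least $(c_n/\epsilon)^{S(n-1)/2}$ iterations, where $c_n>0$ depends only on $n$.*

In particular, the number of iterations can be exponential in $S$ at a fixed accuracy.

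### 4.2 An Instance with Many Sites

Set $\gamma=4\epsilon$, $\rho=\sqrt{10\gamma}$, and $r=\rho/100$. Choose $b_1\in\Lambda$, and let $b_{k+1}$ be a point of $\Lambda$ farthest from $\{b_1,\dots,b_k\}$. Continue while this distance is at least $\rho$, and call the resulting set $\mathcal B$.

Each point of $\mathcal B$ and a nearest neighbor of it can be written as $m\pm\rho_m e_m$, with midpoint $m$ and unit vector $e_m$. Let $\mathcal M$ be a maximal $3\rho$-separated family of such midpoints in $[-\frac12,\frac12]^n$. Let $U$ be a maximal set of unit vectors with pairwise squared distances at least $20S\rho$. For $b\in\mathcal B$, $m\in\mathcal M$ and $u\in U$, take the pieces

$$\begin{aligned}\tau_b&=\gamma-(\lambda-b)^\top(x-b),\\ \tau_m&=2\gamma-\rho_m^2-(\lambda-m)^\top(x-m),\\ \tau_{m,u}&=\tau_m+u^\top(\lambda-x)-r.\end{aligned}$$

Each $m\in\mathcal M$ and each $(u_1,\dots,u_S)\in U^S$, with mean $\bar u$, define a *target point*

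$$x=m+te_m,\qquad t=-\tfrac r2\,e_m^\top\bar u,\qquad \lambda_\omega=x+ru_\omega.\tag{8}$$

Let $f(x)=\rho_m^2-t^2-\gamma$ at these $x$, let $f=0$ on $\mathcal B$, and let $f$ be a sufficiently large constant elsewhere. Such a cost can be modeled linearly with non-linking binary variables.

**Proposition 3.** *Let $n\ge2$ and let $\epsilon$ be sufficiently small. Some run of Algorithm 1 on this instance has $LB_l\le\Phi^*-2\epsilon$ for $\gtrsim\epsilon^{-n/2-S(n-1)/4}$ iterations.*

**Remark 3.** Both runs start without cuts and solve every master problem exactly. It is the lower bound that stalls, so a better incumbent would not shorten them. As in Nemirovski's example, they use unfavorable choices among tied optimal solutions. ∎

## 5 Conclusion

We determined the worst-case number of iterations of the $L^2$ method with free multipliers. For $n\ge5$, the single-cut method beats the exponent of Lipschitz cuts only with one or two scenarios. The multi-cut method has exponent $(3n-1)/4$ for any number of scenarios.

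Condition (6) leaves open the case $n=1$ and nine pairs $(n,S)$ with $2\le n\le4$. We also do not know whether a particular tie-breaking rule lowers the exponents.

## Appendix A: Tools from Convexity

For a convex function $\psi:\mathbb R^d\to\mathbb R$, write

$$\delta^2\psi(v;h)=\psi(v+h)+\psi(v-h)-2\psi(v).$$

This is nonnegative, even and convex in $h$. Let $\partial_\gamma\psi(v)$ be the set of $g$ such that $\psi(v+h)\ge\psi(v)+g^\top h-\gamma$ for all $h$. For a compact set $A$, let $\operatorname{wid}(A,h)=\max_{g,g'\in A}(g-g')^\top h$.

We use John's theorem (John, 1948): a convex body in $\mathbb R^d$ lies between an ellipsoid and its concentric dilate by the factor $d$. Consequently, $|M||M^\circ|$ lies between two positive constants depending only on $d$, for every symmetric convex body $M$.

**Lemma 3.** *Let $\psi$ be convex and $\gamma>0$.*

(a) *If $g\in\partial\psi(v)$, then $0\le\psi(v+h)-\psi(v)-g^\top h\le\delta^2\psi(v;h)$.*

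(b) *If $\psi(v-h)\ge0$, then $\psi(v+h)\le2\psi(v)+\delta^2\psi(v;h)$.*

(c) $\operatorname{wid}(\partial_\gamma\psi(v),h)\ge\min\{\gamma,\delta^2\psi(v;h)\}$.

*Proof.* Parts (a) and (b) follow from the definitions. For (c), subtract a tangent so that $\psi\ge\psi(v)=0$. The support function of $\partial_\gamma\psi(v)$ at $h$ is $\inf_{t>0}(\psi(v+th)+\gamma)/t$ (Hiriart-Urruty and Lemaréchal, 1993, Chapter XI). The quotient is at least $\gamma$ for $t\le1$ and at least $\psi(v+h)$ for $t\ge1$. Add the bounds for $h$ and $-h$. ∎

Let $F(u,z)$ be finite on $\mathbb R^n\times\mathbb R^n$, convex in $u$ and concave in $z$. Define

$$\begin{aligned}E(x)&=\big\{h:\ \delta^2[F(\cdot,x)](x;h)+\delta^2[-F(x,\cdot)](x;h)\le\gamma\big\},\\ \mathcal W(x)&=\partial_\gamma[F(\cdot,x)](x)+\partial_\gamma[-F(x,\cdot)](x).\end{aligned}$$

**Lemma 4.**

(a) *If $w\in\mathcal W(x)$ and $w'\in\mathcal W(x')$, then $(w-w')^\top(x-x')\ge-4\gamma$.*

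(b) *For $h,h'\in E(x)$, both $\delta^2[F(\cdot,x+h')](x;h)$ and $\delta^2[-F(x+h,\cdot)](x;h')$ are at most $4\gamma$.*

(c) *If $x'\in x+\frac12E(x)$, then $E(x')\supseteq\frac1{32}E(x)$. If $x'\in x+\frac1{64}E(x)$, then also $E(x')\subseteq32E(x)$.*

*Proof.* (a) Write $w=a+b$ and $w'=a'+b'$ as in the definition. Then

$$F(x,x)+a^\top(x'-x)-\gamma\le F(x',x)\le F(x',x')+b'^\top(x'-x)+\gamma .$$

Add the same inequality with the two points exchanged.

(b) Put $P(z)=\delta^2[F(\cdot,z)](x;h)$ and $P'(u)=\delta^2[-F(u,\cdot)](x;h')$. Both are nonnegative. Since the two difference operators commute,

$$P(x+h')+P(x-h')+P'(x+h)+P'(x-h)=2P(x)+2P'(x)\le4\gamma .$$

(c) By (b) and Lemma 3(a), each of $F(\cdot,x')$ and $-F(x',\cdot)$ exceeds an affine minorant by at most $4\gamma$ on $x+E(x)$. Their second differences at $x'$ therefore sum to at most $16\gamma$ for $h\in\frac12E(x)$. Convexity in $h$ gives the first inclusion. Under the second hypothesis, we have $x\in x'+\frac12E(x')$ and may exchange the two points. ∎

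**Lemma 5.** *Let $\theta,\gamma>0$. For $k=1,\dots,N$, let $v^k\in\mathbb R^d$, let $M_k$ be a symmetric convex body, and let $\mathcal G_k$ be compact and convex. Suppose that*

1. *$v^j-v^k\notin\theta M_k$ for $j>k$;*
2. *$\operatorname{wid}(\mathcal G_k,h)\ge\theta\gamma\|h\|_{M_k}$ for all $h$;*
3. *$(g-g')^\top(v^k-v^j)\ge-\gamma/\theta$ for $g\in\mathcal G_k$ and $g'\in\mathcal G_j$.*

*Then $\sum_k\gamma^d/|M_k|\le C(d,\theta)\,\big|\bigcup_k\mathcal G_k\big|$.*

*Proof.* By condition 2 and John's theorem, $\mathcal G_k$ contains a set $g_k+2H_k$ with $H_k=\frac{\theta\gamma}{4d}M_k^\circ$. The volume of $H_k$ is at least a constant times $\gamma^d/|M_k|$. It thus suffices to show that the sets $g_k+H_k$ have bounded overlap.

Suppose that $g\in g_k+H_k$ for all $k\in I$. Then $g+H_k\subseteq\mathcal G_k$, so condition 3 gives $\|v^j-v^k\|_{M_k}\le4d/\theta^2$ for $j,k\in I$. Hence $K=\operatorname{conv}\{v^i-v^j:i,j\in I\}$ lies in $(8d/\theta^2)M_k$ for every $k\in I$. In the norm defined by $K$ on its span, the points indexed by $I$ have diameter at most one. By condition 1, they are $\theta^3/(8d)$-separated. Comparing volumes bounds $|I|$ in terms of $d$ and $\theta$. ∎

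## Appendix B: Proofs

### B.1 Proof of Lemma 1

Since $v^k$ solves the master problem of iteration $k-1$,

$$\min_{j<k}\sum_\omega p_\omega B^{jk}_\omega=\Phi(v^k)-LB_{k-1}.$$

The right-hand side is at least $UB-LB_k>\epsilon$. It is also at least $\sum_\omega p_\omega\phi^k_\omega$, because $LB_{k-1}\le\Phi^*\le f(x^k)+\sum_\omega p_\omega D_\omega(x^k)$. Average the two bounds. ∎

### B.2 Proof of Proposition 1

**Step 1: Normalization.** Absorb $p_\omega$ into $q_\omega$, $G_\omega$ and $\lambda_\omega$. The weights disappear, and $\lambda_\omega$ now ranges over $\Lambda_\omega=p_\omega\Lambda\subseteq\mathbb B$. Define

$$F_\omega(u,z)=\min_{\lambda\in\Lambda_\omega}\{L_\omega(u,\lambda)-\lambda^\top z\}.$$

This function is convex in $u$, concave in $z$, and 1-Lipschitz in each. Moreover, $F_\omega(x,x)=D_\omega(x)$.

The function $\max_{\|z\|\le2}\{F_\omega(u,z)+\lambda^\top z\}$ is convex and Lipschitz in $(u,\lambda)$. It dominates every cut, hence $L_\omega$, and it is at most $L_\omega$ when $\lambda\in\Lambda_\omega$. We replace $L_\omega$ by this function. The violations, the excesses and $F_\omega$ are unchanged, and the cuts remain minorants. In addition,

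$$\psi_\omega(x,\lambda,z):=L_\omega(x,\lambda)-\lambda^\top z-F_\omega(x,z)\ge0\qquad\text{for all }x,\lambda\text{ and }\|z\|\le2 .$$

Let $L(v)=\sum_\omega L_\omega(x,\lambda_\omega)$ on $\mathbb R^d$, where $d=n(S+1)$, and let $C^k=\sum_\omega C^k_\omega$.

Group the indices $k$ by the value $\gamma\in\{t/4,t/2,t,\dots\}$ for which $4\gamma\le t+\frac12\sum_\omega\phi^k_\omega<8\gamma$. The points with $\gamma>1/4$ are separated by a constant distance, so their number is $\lesssim1$. In any other group,

$$(L-C^j)(v^k)\ge4\gamma\quad(j<k),\qquad \psi_\omega(x^k,\lambda^k_\omega,x^k)\le16\gamma .\tag{9}$$

It suffices to show that every finite sequence satisfying (9) has length $\lesssim\gamma^{-\alpha(n,S)}$, since these bounds sum geometrically.

**Step 2: Cells in the first-stage space.** Define $E(x)$ and $\mathcal W(x)$ using $F(u,z)=\sum_\omega F_\omega(u,z)+\frac12\|u\|^2$. Then

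$$\tfrac{\gamma}{5S}\mathbb B\subseteq E(x)\subseteq\sqrt\gamma\,\mathbb B .$$

The sets $\mathcal W(x)$ are uniformly bounded for $x\in\mathbb B$. By Lemma 3(c), $\operatorname{wid}(\mathcal W(x),h)\ge\gamma\|h\|_{E(x)}$.

Choose centers $\xi_1,\xi_2,\dots$ among the $x^k$, each outside the earlier cells $\xi_i+\frac1{64}E_i$, where $E_i=E(\xi_i)$. Stop when all $x^k$ are covered, and assign each $k$ to a cell containing $x^k$. Lemma 5, applied to $\xi_i$, $E_i$ and $\mathcal W(\xi_i)$ with the help of Lemma 4(a), gives

$$\sum_i\frac{\gamma^n}{|E_i|}\lesssim1.\tag{10}$$

By Lemma 4(c), $\frac1{32}E_i\subseteq E(x^k)\subseteq32E_i$ for $k$ in cell $i$.

**Step 3: Disjoint regions around the trial points.** For $k$ in cell $i$, let

$$M_k=\big\{h\in\mathbb R^d:\ \delta^2L(v^k;h)\le\gamma,\ \ h_x\in\tfrac1{64}E_i\big\},$$

where $h_x$ is the $x$-component of $h$. This is a closed, symmetric, convex neighborhood of the origin.

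The sets $v^k+\frac12M_k$ are pairwise disjoint. Indeed, suppose that $v^k+h/2\in v^j+M_j$ with $j<k$ and $h\in M_k$. The convex function $\chi=L-C^j$ is nonnegative and vanishes at $v^j$, so Lemma 3(b) gives $\chi(v^k+h/2)\le\gamma$. For $g\in\partial\chi(v^k)$, Lemma 3(a) then yields

$$\chi(v^k)+\tfrac12g^\top h\le\gamma,\qquad \chi(v^k)+g^\top h\ge-\gamma .$$

Hence $\chi(v^k)\le3\gamma$, contradicting (9).

**Step 4: The regions contain only good multipliers.** Let $v=(x,\lambda_1,\dots,\lambda_S)\in v^k+M_k$. Then $x\in\xi_i+\frac1{32}E_i$ and $x-x^k\in E(x^k)$.

In $\psi_\omega(x,\lambda_\omega,x^k)$, replace $F_\omega(\cdot,x^k)$ by a tangent at $x^k$. The result is a convex majorant that differs from $L_\omega$ by an affine function and is at most $16\gamma$ at $v^k$. Lemma 3(b) gives $\psi_\omega(x,\lambda_\omega,x^k)\le33\gamma$.

Apply Lemma 3(b) again, now in the variable $z$ with step $x-x^k$. The bound of Lemma 4(b) holds for each summand $F_\omega$, so $\psi_\omega(x,\lambda_\omega,x)\le70\gamma$. Thus $\lambda_\omega$ lies in the convex set

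$$A_\omega(x)=\{\lambda\in\mathbb R^n:\psi_\omega(x,\lambda,x)\le70\gamma\}.$$

For $\lambda\in A_\omega(x)$ and $h\in E(x)$, Lemma 3(b) gives $0\le\psi_\omega(x,\lambda,x+h)\le141\gamma$. The difference $\psi_\omega(x,\lambda,x+h)-\psi_\omega(x,\lambda,x)$ equals $-\lambda^\top h$ plus a term independent of $\lambda$. Since $E(x)\supseteq\frac1{32}E_i$, the set $A_\omega(x)$ lies in a translate of $C\gamma E_i^\circ$ for an absolute constant $C$. In particular, $M_k$ has finite volume and is therefore bounded.

**Step 5: Steep cuts confine the regions to a layer.** Write elements of $\partial_\gamma L(v^k)$ as $(a,z_1,\dots,z_S)$. Let $\kappa_\omega\in\{1,2,4,\dots\}$ be smallest such that $\|z_\omega-\xi_i\|_{E_i}\le\kappa_\omega$ for all these elements. Call $\kappa=(\kappa_1,\dots,\kappa_S)$ the *type* of $k$.

Suppose that $\kappa_\omega\ge2$, and let $v\in v^k+M_k$. Some element of $\partial_\gamma L(v^k)$ has $\|z_\omega-x\|_{E_i}\ge\kappa_\omega/4$. By Lemma 3(b), this element belongs to $\partial_{3\gamma}L(v)$. Therefore

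$$\psi_\omega(x,\lambda_\omega+u,x)\ge(z_\omega-x)^\top u-3\gamma\qquad\text{for all }u .$$

Consequently, $\lambda_\omega+u\notin A_\omega(x)$ for some $u\in(300\gamma/\kappa_\omega)E_i^\circ$.

Change coordinates so that $\gamma E_i^\circ$ is comparable to $\mathbb B$. Then $A_\omega(x)$ is a convex set of bounded diameter, and $\lambda_\omega$ is within distance $\lesssim1/\kappa_\omega$ of its boundary. Such an inner layer has volume $\lesssim1/\kappa_\omega$, because surface area is monotone under inclusion of convex bodies. In the original coordinates, the layer has volume $\lesssim\gamma^n/(\kappa_\omega|E_i|)$. When $\kappa_\omega=1$, the same bound holds for all of $A_\omega(x)$.

These layers depend only on $x$, $i$ and $\kappa$. Integrating over $x$ and using Step 3,

$$\sum_{k\text{ in cell }i\text{ of type }\kappa}|M_k|\ \lesssim\ |E_i|\prod_\omega\frac{\gamma^n}{\kappa_\omega|E_i|}.\tag{11}$$

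**Step 6: The polar estimate.** Set $\mathcal G_k=\partial_\gamma L(v^k)+(\mathcal W(x^k)\times\{0\})$. We check the hypotheses of Lemma 5 with $\theta=1/2048$.

Condition 1 follows from Step 3. For condition 2, let $\|h\|_{M_k}=1$. Either $\delta^2L(v^k;h)=\gamma$, and Lemma 3(c) applies, or $\|h_x\|_{E(x^k)}\ge\theta$, and the width bound of Step 2 applies. Condition 3 holds with the bound $-6\gamma$, by the definition of $\partial_\gamma L$ and Lemma 4(a).

Fix a type $\kappa$ and a set $I$ of cells. Let $N(I,\kappa)$ be the number of corresponding indices, and let $V$ be the union of their sets $\mathcal G_k$. The Cauchy–Schwarz inequality, (11) and Lemma 5 give

$$N(I,\kappa)^2\le\sum_k|M_k|\sum_k\frac1{|M_k|}\ \lesssim\ \frac{|V|}{\gamma^n\prod_\omega\kappa_\omega}\sum_{i\in I}|E_i|^{1-S}.\tag{12}$$

**Step 7: Two bounds on $|V|$.** The set $V$ lies in a ball of radius $\lesssim1$. For $k$ in cell $i$, the $z_\omega$-component of $\mathcal G_k$ lies in $\xi_i+\kappa_\omega E_i$. Hence

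$$|V|\lesssim\min\Big\{1,\ \sum_{i\in I}\prod_\omega\min\{1,\kappa_\omega^n|E_i|\}\Big\}.\tag{13}$$

We also claim that

$$|V|\lesssim\min\{1,\kappa_\omega\sqrt\gamma\}^{n/2}\qquad\text{for each }\omega.\tag{14}$$

Take $\omega=1$, put $s=\kappa_1\sqrt\gamma\ge\gamma$, and fix $z_2,\dots,z_S$. Let $\mathcal F(u,z_1)=\sum_\omega F_\omega(u,z_\omega)$.

Consider a point $(a+w,z_1,\dots,z_S)\in\mathcal G_k$, with $(a,z_1,\dots,z_S)\in\partial_\gamma L(v^k)$ and $w\in\mathcal W(x^k)$. In the inequality defining $\partial_\gamma L(v^k)$, subtract $\sum_\omega z_\omega^\top\lambda_\omega$ and minimize over $\prod_\omega\Lambda_\omega$. This shows that

$$a\in\partial_\gamma[\mathcal F(\cdot,z_1)](x^k).$$

Since $\|z_1-x^k\|\le2s$ and $\mathcal F$ is Lipschitz, we get $a\in\partial_{Cs}[\mathcal F(\cdot,z_1)](z_1)$, with $C\lesssim1$.

Let $b(z_1)$ be the least-norm element of $\partial[-\mathcal F(z_1,\cdot)](z_1)$, a bounded Borel function of $z_1$. Put $g=a+w+b(z_1)$. Apply Lemma 4(a) to $\mathcal F$ for the term $a+b(z_1)$, and to $F$ for the bounded term $w$. Any two such pairs $(z_1,g)$ and $(z_1',g')$ then satisfy

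$$(g-g')^\top(z_1-z_1')\ge-C's,\qquad C'\lesssim1 .$$

If $g+z_1=g'+z_1'$, this forces $\|z_1-z_1'\|^2\le C's$. Since $g+z_1$ is bounded, the pairs occupy volume $\lesssim s^{n/2}$. Translating each fiber by $b(z_1)$ preserves volume, so the same bound holds for the slice of $V$. Integration over $z_2,\dots,z_S$ proves (14).

**Step 8: Summation.** For $\beta>1$, the sum of $(\min\{1,s\}^\beta/s)^{1/2}$ over any geometric progression of ratio two is bounded in terms of $\beta$. We use this fact to sum over types.

Suppose first that $S\le2$ and $n>2S$. Let $I$ contain all cells, and put $s_\omega=\kappa_\omega\sqrt\gamma$. By (10) and $|E_i|\lesssim\gamma^{n/2}$, we have $\sum_i|E_i|^{1-S}\lesssim\gamma^{-nS/2}$. Substituting the geometric mean of the bounds (14) into (12) gives

$$N(I,\kappa)^2\lesssim\gamma^{-n-S(n-1)/2}\prod_\omega\frac{\min\{1,s_\omega\}^{n/(2S)}}{s_\omega}.$$

Taking square roots and summing over $\kappa$ yields the bound $\gamma^{-n/2-S(n-1)/4}$.

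Suppose next that $S(n-1)\ge2n+2$. For a dyadic $\eta$, let $I$ contain the cells with $\eta\le|E_i|^{1/n}<2\eta$. Only values $\eta\gtrsim\gamma$ occur, and (10) gives $|I|\lesssim(\eta/\gamma)^n$. Put $s_\omega=\kappa_\omega\eta$. Use (13) in (12), together with $\min\{1,y\}\le y^{3/(2n)}$, to obtain

$$N(I,\kappa)^2\lesssim\gamma^{-S(n-1)}\Big(\frac\eta\gamma\Big)^{2n+3/2-S(n-1)}\prod_\omega\frac{\min\{1,s_\omega\}^{3/2}}{s_\omega}.$$

The exponent of $\eta/\gamma$ is negative. Taking square roots and summing over $\kappa$ and $\eta$ yields the bound $\gamma^{-S(n-1)/2}$. ∎

### B.3 Proof of Theorem 1

Dividing $x$ and $z$ by $R$, the multipliers by $\sigma$, and all objective values by $\sigma R$ reduces the statement to $R=\sigma=1$. The upper bound follows from Lemma 1 and Proposition 1. For small $\epsilon$, the lower bound follows by rescaling the instances of Propositions 2 and 3, since $UB\ge\Phi^*$. For the remaining $\epsilon$, it follows from $N(\epsilon)\ge1$. ∎

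### B.4 Proof of Theorem 2

Normalize to $R=\sigma=1$, and let $\alpha=(3n-1)/4>1$. For $k\ge2$, set

$$e^k_\omega=\min_{j<k}B^{jk}_\omega-\tfrac12\phi^k_\omega .$$

The bounds on the slopes and on the domain give $e^k_\omega\le8$. The proof of Lemma 1, applied to the multi-cut master problem, shows that $\sum_\omega p_\omega e^k_\omega\ge\epsilon/2$ unless the method stops at iteration $k$.

For fixed $\omega$, the iterations with $e^k_\omega\ge t$ satisfy (5) for scenario $\omega$ alone. Proposition 1 with $S=1$ bounds their number by $Ct^{-\alpha}$, where $C$ depends only on $n$. Hence

$$\sum_k\max\{e^k_\omega-\epsilon/4,\,0\}\le\int_{\epsilon/4}^\infty Ct^{-\alpha}\,dt=\frac{C}{\alpha-1}\Big(\frac\epsilon4\Big)^{1-\alpha}.$$

Average this inequality with weights $p_\omega$. Every iteration other than the first and the last contributes at least $\epsilon/4$ to the left-hand side. This proves the upper bound.

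For the lower bound, take $S$ copies of the one-scenario instance of Proposition 3. For fixed $x$, the multi-cut master problem separates into identical problems. Giving every scenario the same multiplier and the same cut therefore reproduces the one-scenario run. ∎

### B.5 Proof of Lemma 2

Let the pieces have data $(c_i,a_i,z_i)$. Maximize

$$\sum_i\mu_i(c_i+a_i^\top x)-\mathbf 1^\top(\zeta^++\zeta^-)$$

over probability vectors $\mu$ and $\zeta^\pm\in[0,4]^n$, subject to $\sum_i\mu_iz_i+\zeta^+-\zeta^-=x$. This problem satisfies Assumption 1.

For $\lambda\in\Lambda$, the slacks contribute $\lambda^\top(\zeta^+-\zeta^-)-\mathbf 1^\top(\zeta^++\zeta^-)\le0$ to the Lagrangian subproblem. Zero slacks and a best single piece are therefore optimal.

Finally, $\min_{\lambda\in\Lambda}\lambda^\top(\sum_i\mu_iz_i-x)=-\|\sum_i\mu_iz_i-x\|_1$. The minimax theorem then gives $D_\omega=Q_\omega$. ∎

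### B.6 Proof of Proposition 2

We have $f+\tau_*\ge2\epsilon$, so $\Phi^*\ge2\epsilon$. Start at $x=(1,0,\dots,0)$ with zero multipliers. There $\tau_0$ is maximal, and we return it in every scenario. From then on, the master objective is at least $f+\tau_0\ge0$.

At the point $(0,u_1,\dots,u_S)$ with $(u_\omega)\in\mathcal U$, the piece $\tau_{u_\omega}$ is maximal in scenario $\omega$. At another such point $(0,u_1',\dots,u_S')$, the average of these pieces is

$$3\epsilon-\frac1{2S}\sum_\omega\|u_\omega-u_\omega'\|^2\le0 .$$

Every unvisited point of this form thus remains a master minimizer with value zero. The method may visit them all.

To count them, let $d'=S(n-1)$ and delete the last coordinate of each $u_\omega$. By maximality, balls of radius $\sqrt{6S\epsilon}$ about the resulting points cover the product of $S$ unit balls of $\mathbb R^{n-1}$. Each covering ball has volume at most $(2\pi e\cdot6S\epsilon/d')^{d'/2}$. Hence $|\mathcal U|\ge(c_n/\epsilon)^{d'/2}$. ∎

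### B.7 Proof of Proposition 3

*Geometry.* The set $\mathcal B$ is $\rho$-separated, and every point of $\Lambda$ is within distance $\rho$ of it. By connectedness of $\Lambda$, nearest neighbors are at most $2\rho$ apart. Hence $\rho/2\le\rho_m\le\rho$, and $0\le f\le\rho^2$ at target points.

Every point of $[-\frac14,\frac14]^n$ is within $5\rho$ of $\mathcal M$. The number of target points is therefore

$$|\mathcal M||U|^S\gtrsim\rho^{-n-S(n-1)/2}\gtrsim\epsilon^{-n/2-S(n-1)/4}.$$

For small $\epsilon$, all their components $x,\lambda_\omega$ lie in $\Lambda$.

Write $b_\pm=m\pm\rho_me_m$. Any other $b\in\mathcal B$ is at distance at least $2\rho_m$ from one of $b_\pm$ and at least $\rho$ from the other. The parallelogram law gives $\|b-m\|^2\ge\rho_m^2+\rho^2/2$, so $\|b-m\|\ge\rho_m+\rho/5$. Thus one of $b_\pm$ is the nearest point of $\mathcal B$ to any point within distance $r$ of $m$.

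We repeatedly use the identity

$$-(\lambda-b)^\top(x-b)=\tfrac14\|\lambda-x\|^2-\big\|\tfrac12(\lambda+x)-b\big\|^2.\tag{15}$$

The pieces are bounded on $X\times\Lambda$. A large enough constant in the definition of $f$ therefore makes every other $x$ irrelevant, and we consider only points of $\mathcal B$ and target values of $x$.

*First phase.* Start with $x=\lambda_1=\dots=\lambda_S=b_1$. At $(b_k,b_k)$, the piece $\tau_{b_k}$ has value $\gamma$. It is maximal, because $\tau_b\le\gamma$ and $\tau_{m,u}\le\tau_m\le2\gamma-\rho^2/4<\gamma$ there. Return it in every scenario.

After $k$ such iterations, the master objective depends only on $x$ and the mean multiplier $\bar\lambda$. By (15), it equals

$$f(x)+\gamma+\tfrac14\|\bar\lambda-x\|^2-\operatorname{dist}^2\big(\tfrac12(\bar\lambda+x),\{b_1,\dots,b_k\}\big).$$

This is minimized at $x=\lambda_1=\dots=\lambda_S=b_{k+1}$. The method can therefore generate all the pieces $\tau_b$ in turn.

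*Values at target points.* Fix a target point (8), with mean multiplier $\bar\lambda$. The vector $\frac12(\bar\lambda+x)-m$ is orthogonal to $e_m$ and has norm at most $r$. Also, $-(\bar\lambda-m)^\top(x-m)=t^2$. At $(x,\bar\lambda)$, identity (15) therefore gives

$$f+\max_b\tau_b=f+\tau_{b_+}=f+\tau_{b_-}=0,\qquad f+\tau_m=\gamma .\tag{16}$$

By (7), a convex combination of pieces whose vectors $z$ average to $x$ does not depend on $\lambda$ at this $x$. We use this observation twice.

First, write $x$ as a convex combination of $b_+$ and $b_-$. By (16), the master objective at this $x$ is nonnegative for all multipliers. It is at least $\gamma$ for $x\in\mathcal B$. After the first phase, the master value is thus zero, and every target point is a minimizer.

Second, write $x$ as a convex combination of $m$ and one of $b_\pm$. The weight of $m$ is $1-|t|/\rho_m\ge1/2$, so (16) gives $\Phi\ge\gamma/2$ at this $x$ for all multipliers. Since $\Phi\ge\gamma$ for $x\in\mathcal B$, we obtain $\Phi^*\ge2\epsilon$.

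*Second phase.* At the pair $(x,\lambda_\omega)$ of a target point, $\|\lambda_\omega-x\|=r$ and $\|\frac12(\lambda_\omega+x)-m\|\le r$. For all $u\in U$, $b\in\mathcal B$ and $m'\ne m$, identity (15) gives

$$\begin{aligned}\tau_{m,u}&\le\tau_{m,u_\omega}=\tau_m,&\tau_m&\ge2\gamma-\rho_m^2-r^2,\\ \tau_b&\le\gamma-\rho_m^2+2\rho r,&\tau_{m',u}&\le\tau_{m'}\le-8\rho^2 .\end{aligned}$$

Since $\gamma>2\rho r+r^2$, the piece $\tau_{m,u_\omega}$ is maximal in scenario $\omega$, and we return it.

The last inequality and $f\le\rho^2$ show that cuts generated at other midpoints do not raise the master objective at this target point. For another target point with the same $m$ and tuple $(u'_\omega)$, equation (16) shows that $f$ plus the average of the returned pieces equals

$$\gamma-\frac r{2S}\sum_\omega\|u_\omega-u'_\omega\|^2\le\gamma-10r\rho=0 .$$

Every unvisited target point therefore remains a master minimizer with value zero. The method may visit them all, and $LB_l\le0\le\Phi^*-2\epsilon$ until it has done so. ∎

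## References

Ahmed, S., Cabral, F. G., and da Costa, B. F. P. (2022). Stochastic Lipschitz dynamic programming. *Mathematical Programming*, 191.

Ararat, Ç., Ulus, F., and Umer, M. (2023). Convergence analysis of a norm minimization-based convex vector optimization algorithm. arXiv:2302.08723.

Arya, S., da Fonseca, G. D., and Mount, D. M. (2012). Polytope approximation and the Mahler volume. *Proceedings of SODA*.

Birge, J. R. and Louveaux, F. V. (1988). A multicut algorithm for two-stage stochastic linear programs. *European Journal of Operational Research*, 34.

Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10.

Ewald, G., Larman, D. G., and Rogers, C. A. (1970). The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. *Mathematika*, 17.

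Hiriart-Urruty, J.-B. and Lemaréchal, C. (1993). *Convex Analysis and Minimization Algorithms II*. Springer.

John, F. (1948). Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*.

Kang, S. and Bansal, M. (2025). Bi-parameterized two-stage stochastic min-max and min-min mixed integer programs. arXiv:2501.01081.

Kelley, J. E. (1960). The cutting-plane method for solving convex programs. *Journal of the SIAM*, 8.

Leclère, V. (2026). SDDP has polynomial iteration complexity in the horizon. arXiv:2610.12713.

Li, H. and Cui, Y. (2024). A decomposition algorithm for two-stage stochastic programs with nonconvex recourse functions. *SIAM Journal on Optimization*, 34.

Liu, J., Cui, Y., Pang, J.-S., and Sen, S. (2020). Two-stage stochastic programming with linearly bi-parameterized quadratic recourse. *SIAM Journal on Optimization*, 30.

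Minty, G. J. (1962). Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 29.

Pirani, F. M. (2026). DC decompositions and cutting-plane approximation: geometry and complexity. arXiv:2609.28319.

Rahimian, H. and Mehrotra, S. (2026). On the relevance of incorporating decision dependence in distributional ambiguity. arXiv:2609.33926.

Rockafellar, R. T. (1970). Monotone operators associated with saddle-functions and minimax problems. *Proceedings of Symposia in Pure Mathematics*, 18.

Vavasis, S. A. (1992). Approximation algorithms for indefinite quadratic programming. *Mathematical Programming*, 57.

Zhang, S. and Sun, X. A. (2022). Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization. *Mathematical Programming*, 196.
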